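# Polynomial-Time Learnability of Term Rewrite Systems with Unbounded Nesting from Positive Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear-bounded term rewriting systems are known to be inferable from positive examples when both the number and the size of their rules are bounded. In this paper, we ask what can be learned *efficiently* when only the number of rules is bounded. We define a class of structurally recursive systems with accumulators, whose right-hand sides may have any size and any depth of nested calls. It includes doubling, multiplication, exponentiation, reverse and merge. For a fixed signature and number of rules, we find a smallest system agreeing with an arbitrary sample, in time polynomial in the sizes of the sample and of that system. The resulting learner makes polynomially many prediction errors. It needs no queries, no examples of auxiliary functions and no examples of recursive calls. Each of three natural relaxations makes prediction as hard as factoring Blum integers.

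## 1 Introduction

The theory of inference from positive data goes back to Gold [7] and Angluin [2]. Shinohara [20] made it applicable to formal systems with a bounded number of rules, and Krishna Rao carried this approach over to term rewriting systems (TRSs). His simple flat systems [11] forbid nested calls. His linear-bounded systems [12] allow them, and use an argument filter to select the arguments that are measured. However, they exclude doubling and multiplication, and their inferability theorem also bounds the size of each rule. Over a fixed signature, this leaves finitely many systems. He asked for inferable classes combining the strengths of the two.

These results concern convergence and not its cost. Efficient algorithms are known for narrower programs or more helpful data. Arimura, Ishizaka and Shinohara [3] treat certain two-clause programs, and Krishna Rao and Sattar [13] treat one-recursive programs. Cohen [5] learns a single recursive clause over a database and shows that two are cryptographically hard. Lemay, Maneth and Niehren [14] learn top-down tree transducers, which have no nested calls, from characteristic samples. The closest work is that of Mayer, Hamza and Kunčak [16] on one-state tree-to-string transducers that visit each subtree once and in order. With the alphabet as part of the input, fitting a sample is NP-complete. It becomes polynomial if the sample gives the result of every recursive call.

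In this paper, we define *accumulating* systems and prove the following (Theorem 6).

> For every fixed signature and every $m$, the structurally recursive accumulating systems with at most $m$ rules can be learned from any sequence of positive examples, with polynomial update time and a number of prediction errors polynomial in the size of the target.

Here the argument filter separates the arguments that a function matches against patterns from the accumulators, which it does not match or duplicate. A rule may contain any number of calls, nested to any depth. So there are exponentially many systems of a given size, and an example does not show which part of its output came from which call.

We overcome this by guessing a constant number of small integers, the *profile* of the system. The profile suffices to cut out of an output the results of all the hidden calls that contribute to it. After this cut, agreement with an example becomes a conjunction of local conditions, drawn from a set of polynomial size.

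Several ingredients are borrowed. Guessing lengths and then reading rules off the data is used by McQuillan, Bernard and Prusinkiewicz [17] for Lindenmayer systems, where consecutive derivation steps are given. Representing all consistent concatenations by paths in a graph appears in Gulwani [8] and in [16]. Our copyless operations follow Alur and D'Antoni [1]. The search in Theorem 4 adapts the intersection of multiple context-free grammars with finite automata [19], and the error count follows Valiant's elimination argument for conjunctions [21]. The new ingredient is Theorem 3.

Section 2 fixes terminology, and section 3 defines accumulating systems. Section 4 proves their main properties. Section 5 gives the learner and the hardness results, and section 6 closes with comparisons and an open problem.

## 2 Preliminaries

We use the standard terminology of term rewriting [10]. Fix a finite signature, partitioned into constructors $C$, background symbols $F$ and symbols $D$ to be defined by the unknown system. The set $C$ contains a constant and at least one other symbol. A *data term* is a ground term over $C$. The size $|t|$ counts occurrences of symbols, and $|R|$ is the total size of the rules of $R$.

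A data term $t$ is determined by its prefix notation $\mathrm{word}(t)\in C^*$. A word $w$ *occurs in $T$ at offset $o$* if $T=T'wT''$ with $|T'|=o$.

**Definition 1** A constructor system is *complete* if no left-hand side repeats a variable and, for each symbol $f$ that it defines and all data terms $\bar t$, exactly one rule applies to $f(\bar t)$.

We fix a complete and terminating *background* system $B$ over $C\cup F$ that defines $F$. It may be empty. For a ground term $t$ over $C\cup F$, we write $t{\downarrow}$ for its normal form, which is a data term. Every system $R$ to be learned is complete and defines $D$. Hence $R\cup B$ is orthogonal, and therefore confluent [10].

**Definition 2** An *example* is a pair $(f(\bar t),u)$, where $f\in D$ and $\bar t,u$ are data terms. A system $R$ *agrees* with it if $f(\bar t)\Rightarrow^*_{R\cup B}u$. The set of examples with which $R$ agrees is denoted by $\Phi(R)$.

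The following is Pitt's criterion [18], strengthened by consistency and conservativeness.

**Definition 3** A class $\mathcal K$ of systems is *polynomially inferable from positive data* if some machine, for every target $R^*\in\mathcal K$ and every sequence $e_1,e_2,\dots$ of members of $\Phi(R^*)$, outputs conjectures $R_1,R_2,\dots\in\mathcal K$ such that:

(a) $R_k$ agrees with $e_1,\dots,e_k$;

(b) $R_{k+1}=R_k$ whenever $R_k$ agrees with $e_{k+1}$;

(c) the number of *errors*, that is, of indices $k$ for which $R_k$ does not agree with $e_{k+1}$, is polynomial in $|R^*|$;

(d) $R_k$ is computed from $e_1,\dots,e_k$ in time polynomial in their total size and $|R^*|$.

**Remark 1** By (b) and (c), the conjectures converge to a system $R$ that agrees with the whole sequence. The sequence need not exhaust $\Phi(R^*)$. If it contains all examples of one symbol $f$, then $R$ computes $f$ correctly. If it contains all of $\Phi(R^*)$, then $\Phi(R)=\Phi(R^*)$. For the classes below, convergence alone would follow by enumeration, so the content lies in (c) and (d).

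We use the following result for lower bounds only.

**Theorem 1** (Kearns and Valiant [9], with the on-line to batch conversion of [15]) *Suppose that the values of an unknown Boolean formula can be predicted on-line, with a number of errors polynomial in its size and number of variables, and with time per trial polynomial in these and the number of trials. Then Blum integers can be factored in probabilistic polynomial time.*

## 3 Accumulating Term Rewriting Systems

We first say which background functions may be applied to the results of calls. Fix a finite set $Q$ of *states* and a number $d\ge1$.

**Definition 4** A *record* over an alphabet $\Gamma$ is a tuple $(q,w_1,\dots,w_d)$ consisting of a state $q\in Q$ and *registers* $w_k\in\Gamma^*$.

An *operation* of arity $\rho$ over $\Gamma$ is a table with one entry for each tuple in $Q^\rho$. An entry is a record over $\Gamma$ and the *placeholders* $\xi_{jk}$ $(1\le j\le\rho,\ 1\le k\le d)$. It must be *copyless*: no placeholder occurs twice in it.

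To apply an operation to records $V_1,\dots,V_\rho$, select the entry given by their states and simultaneously replace each $\xi_{jk}$ by the $k$-th register of $V_j$. An operation of arity $0$ is just a record.

**Definition 5** A set $L\subseteq F$ is a *regular library* if, for some $Q$ and $d$, the symbols of $C\cup L$ can be interpreted as operations over $C$ with the following property. Every ground term $t$ over $C\cup L$ evaluates to a record $[\![t]\!]=(q,w_1,\dots,w_d)$ such that $w_1\cdots w_d=\mathrm{word}(t{\downarrow})$.

**Example 1** The empty library is regular, with one state and one register. So is $\{\mathtt{app},\mathtt{add},\mathtt{if}\}$, defined by

$$\begin{aligned}
\mathtt{app}(\mathtt{cons}(x,z),y)&\to\mathtt{cons}(x,\mathtt{app}(z,y))\\
\mathtt{add}(\mathtt s(x),y)&\to\mathtt s(\mathtt{add}(x,y))\\
\mathtt{if}(\mathtt{true},y,z)&\to y
\end{aligned}$$

and by rules that return the last argument when the first argument has any other root.

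To see this, let $d=2$ and let the state name the root of $t{\downarrow}$. If this root is $c\in\{\mathtt{cons},\mathtt s\}$, then $w_2$ spells the first subterm on the rightmost path whose root is not $c$, and $w_1$ is the part of the word before it. Otherwise $w_1$ is empty. For $V=(q,v_1,v_2)$, put

$$\mathrm{push}_c(w,V)=\begin{cases}(c,\ wv_1,\ v_2)&\text{if } q=c,\\ (c,\ w,\ v_1v_2)&\text{otherwise.}\end{cases}$$

Let $U$ have registers $u_1,u_2$. The following operations are copyless and preserve the description above.

- $\mathtt{cons}(U,V)=\mathrm{push}_{\mathtt{cons}}(\mathtt{cons}\,u_1u_2,V)$ and $\mathtt s(V)=\mathrm{push}_{\mathtt s}(\mathtt s,V)$.
- $\mathtt{app}(U,V)$ is $\mathrm{push}_{\mathtt{cons}}(u_1,V)$ if $U$ has state $\mathtt{cons}$, and $V$ otherwise. The same holds for $\mathtt{add}$, with $\mathtt s$ in place of $\mathtt{cons}$.
- $\mathtt{if}$ selects a record according to the state of its first argument.
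- Every other constructor writes itself, followed by all the registers of its arguments, into $w_2$. ◇

From now on a regular library $L$ is fixed.

As in [12], an *argument filter* selects some argument positions of each $f\in D$. We call the other arguments *accumulators* and write $f(\bar s;\bar t)$, with the selected arguments first. A *head* is an expression $f(\bar s)$ that lists only the selected arguments. We regard it as a symbol whose arity is the number of accumulators of $f$. It is a *data head* if $\bar s$ are data terms.

**Definition 6** A *scheme* $S$ consists of:

- an argument filter;
- the left-hand sides $l_i=f_i(\bar p_i;\bar y)$, $1\le i\le m$, of a complete system defining $D$, with variables in the accumulator positions;
- for each $i$, a finite set $H_i$ of heads $g(\bar v)$, where $g\in D$ and $\bar v$ are terms over $C\cup F$ and the variables of $\bar p_i$.

The *atoms* of rule $i$ are the variables of $\bar p_i$, of arity $0$, and the members of $H_i$. A *body* for rule $i$ is any term built from $C\cup L$, these atoms and the variables $\bar y$, in which each variable of $\bar y$ occurs at most once. An atom $g(\bar v)$ applied to $\bar r$ stands for the call $g(\bar v;\bar r)$.

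A system $\{l_i\to r_i\mid 1\le i\le m\}$ in which each $r_i$ is a body for rule $i$ is *accumulating with scheme $S$*.

Thus a scheme says which calls are available. It does not say whether, how often, or in what arrangement they are used.

**Definition 7** A data head $h$ equals $f_i(\bar p_i)\theta$ for exactly one $i$. For an atom $a$ of rule $i$, put $a^h=x\theta$ if $a$ is a variable $x$, and $a^h=g(\bar v\theta{\downarrow})$ if $a=g(\bar v)$. Draw an edge from $h$ to $a^h$ for each $a\in H_i$. The *call graph* $G(h)$ is the part reachable from $h$.

The scheme is *well-founded* if every $G(h)$ is finite and acyclic. It is *tractable* if, in addition, $G(h)$ can be computed in time polynomial in $|h|$.

**Definition 8** A well-founded scheme is *structural* if, for each $i$, every argument of every head in $H_i$ is a subterm of one of the patterns $\bar p_i$. We write $\mathcal A_m$ for the class of systems with at most $m$ rules that are accumulating with some structural scheme.

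In particular, $\mathcal A_m$ contains every complete terminating system over $C\cup L\cup D$ with at most $m$ rules which, for some filter,

- matches patterns only in selected arguments,
- passes only subterms of these patterns as selected arguments, and
- does not duplicate accumulators.

Indeed, let $H_i$ consist of the heads occurring in the $i$-th right-hand side. The call graphs are finite, and a cycle would give an infinite derivation.

**Example 2** The following are the recursive rules of structural systems. We omit the semicolon when there are no accumulators.

$$\begin{aligned}
\mathtt{plus}(\mathtt s(x);y)&\to\mathtt s(\mathtt{plus}(x;y))\\
\mathtt{times}(\mathtt s(x),z)&\to\mathtt{plus}(z;\mathtt{times}(x,z))\\
\mathtt{exp}(\mathtt s(x);y)&\to\mathtt{exp}(x;\mathtt{exp}(x;y))\\
\mathtt{double}(\mathtt{cons}(x,z))&\to\mathtt{cons}(x,\mathtt{cons}(x,\mathtt{double}(z)))\\
\mathtt{rev}(\mathtt{cons}(x,z))&\to\mathtt{app}(\mathtt{rev}(z),\mathtt{cons}(x,\mathtt{nil}))\\
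\mathtt{count}(\mathtt{node}(x,z))&\to\mathtt s(\mathtt{add}(\mathtt{count}(x),\mathtt{count}(z)))
\end{aligned}$$

Merging two sorted lists is also structural, using $\mathtt{if}$ and a comparison function in $D$. Quick-sort has the rule

$$\mathtt{qs}(\mathtt{cons}(x,z))\to\mathtt{app}(\mathtt{qs}(\mathtt{low}(x,z)),\mathtt{cons}(x,\mathtt{qs}(\mathtt{high}(x,z)))).$$

With the partitioning functions $\mathtt{low}$ and $\mathtt{high}$ in the background, its scheme is tractable, though not structural. ◇

**Remark 2** Missing cases, such as the reverse of a numeral, can be filled in by default rules. This only enlarges $\Phi$. Our results therefore apply to the examples of any partial system that has a completion in the class. On a full presentation, the final conjecture extends the partial functions.

## 4 Some Properties of Accumulating Systems

We first show that, for structural systems, the number of rules already bounds the scheme.

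**Theorem 2** *Up to renaming of variables, there are finitely many structural schemes with at most $m$ rules. All of them are tractable.*

*Proof:* We claim that each $l_i$ has fewer than $m$ occurrences of constructors. Let $t$ be an instance of $l_i$ by data terms, and let $o$ be a constructor position of $l_i$. Obtain $t_o$ from $t$ by replacing the subterm at $o$ by a data term with a different root. Then $t_o$ is an instance of some $l_j$ with $j\ne i$.

The linear terms $l_i$ and $l_j$ have no common instance, so they *clash*: at some position they carry different constructors. The terms $t$ and $t_o$ differ at every such position, so every clash lies at or below $o$. Hence $l_j$ has a constructor at $o$, and it is the one in $t_o$. Thus $o$ is the unique topmost clash of $l_i$ and $l_j$. So $j$ determines $o$, which proves the claim.

As the signature is finite, there are finitely many choices of filter, left-hand sides and sets $H_i$. Every argument of a head in $G(h)$ is a subterm of an argument of $h$. Since arities are bounded, $G(h)$ has polynomial size and can be built by a graph search. ◇

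For the rest of this section, fix a well-founded scheme $S$. All systems have scheme $S$. Constants and degrees of polynomials may depend on $S$, the signature and the background.

Let $\eta$ assign to each atom of rule $i$ an operation of the same arity. A body $r$ for rule $i$ then defines an operation $[\![r]\!]_\eta$. Its entry for $(q_1,\dots,q_\rho)$ is obtained by evaluating $r$ with $y_j=(q_j,\xi_{j1},\dots,\xi_{jd})$, treating these placeholders as letters. The entry is copyless because each $y_j$ occurs at most once and no operation duplicates a register. Applying $[\![r]\!]_\eta$ to records $\bar V$ gives the same result as evaluating $r$ at $\bar y=\bar V$.

For a system $R=\{l_i\to r_i\}$, we define an operation $O(h)$ for each data head $h$, by induction on the call graph. If $h$ matches rule $i$, then

$$O(h)=[\![r_i]\!]_{\eta_h},\qquad \eta_h(a)=\begin{cases}[\![a^h]\!]&\text{if $a$ is a variable,}\\ O(a^h)&\text{if } a\in H_i.\end{cases}$$

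**Lemma 1** *Let $h=f(\bar s)$ be a data head and let $\bar t$ be data terms. Then $f(\bar s;\bar t)$ reduces to exactly one data term $u$, and $\mathrm{word}(u)$ is the concatenation of the registers of $O(h)([\![\bar t]\!])$.*

*Proof:* We show by induction that $f(\bar s;\bar y)$ reduces to a term $E_h$ over $C\cup L$ and $\bar y$ whose value at any records $\bar V$ is $O(h)(\bar V)$. Apply the matching rule and normalize the selected arguments of all calls. Then, from the inside out, reduce each call $g(\bar s';\bar r)$ to $E_{g(\bar s')}$ with $\bar r$ substituted for its variables. By the induction hypothesis, the resulting term evaluates as $r_i$ does under $\eta_h$.

Now substitute $\bar t$ for $\bar y$ and use Definition 5. Uniqueness follows from confluence. ◇

We next split an operation into a bounded part and a bounded number of words.

**Definition 9** The *code* of a record is the word $q\,w_1\#w_2\#\cdots\#w_d$. The code of an operation is the concatenation of the codes of its entries, in a fixed order. States, $\#$ and placeholders are *marks*, and are regarded as distinct from all letters. A code factors uniquely as

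$$\mu_1u_1\mu_2u_2\cdots\mu_tu_t,$$

where the $\mu_j$ are marks and the $u_j$ contain no marks. We call $\mu_1\cdots\mu_t$ the *shape* of the operation and $u_j$ its $j$-th *piece*.

Since entries are copyless, there are finitely many shapes of each arity. Every piece lies inside a register, so a shape together with arbitrary pieces determines an operation.

**Definition 10** A *mode* $\alpha$ consists of a rule number $i$ and a shape of the right arity for each atom of rule $i$. The alphabet $Z_\alpha$ consists of $C$ and a new letter $\langle a,k\rangle$ for the $k$-th piece of each atom $a$.

The *generic* operation of $a$ has the shape given by $\alpha$, and its $k$-th piece is the letter $\langle a,k\rangle$. We write $[\![r]\!]_\alpha$ for the operation that $r$ defines from the generic operations. For a system $R$, let $\sigma_\alpha$ be the shape of $[\![r_i]\!]_\alpha$, and let $W_{\alpha,j}\in Z_\alpha^*$ be its $j$-th piece.

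There are finitely many modes. For a data head $h$, we use the following notation.

- $\alpha(h)$ is the mode formed by the shapes of the operations $\eta_h(a)$.
- $U(h,j)$ is the $j$-th piece of $O(h)$.
- $\varphi_h:Z_{\alpha(h)}^*\to C^*$ is the morphism that fixes $C$ and sends $\langle a,k\rangle$ to the $k$-th piece of $\eta_h(a)$.

**Lemma 2** *The operation $O(h)$ has shape $\sigma_{\alpha(h)}$, and $U(h,j)=\varphi_h(W_{\alpha(h),j})$. Moreover, there is a constant $\kappa\ge1$ such that $|W_{\alpha,j}|\le\kappa|R|$ for all $R$, $\alpha$ and $j$.*

*Proof:* Extend $\varphi_h$ so that it fixes marks. It sends the generic operation of each atom $a$ to $\eta_h(a)$, and it fixes the operations of $C\cup L$. Table entries are selected by states alone. So, by induction on $r$, it sends the code of $[\![r]\!]_{\alpha(h)}$ to the code of $[\![r]\!]_{\eta_h}$. This gives the first statement.

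When an entry of $[\![r_i]\!]_\alpha$ is evaluated, each symbol of $r_i$ adds boundedly many letters and nothing is duplicated. This gives the second. ◇

For a word $W$, let $\Psi(W)$ be its Parikh vector, which counts the occurrences of each letter. The following two notions are central to our results.

**Definition 11** The *profile* of $R$ lists, for every mode $\alpha$:

- the shape $\sigma_\alpha$;
- for every $j$, the vector $\mathrm{tot}(\alpha,j)=\Psi(W_{\alpha,j})$;
- for every $j$ and every letter $z$ occurring in $W_{\alpha,j}$, the Parikh vector $\mathrm{fst}(\alpha,j,z)$ of the prefix before the first occurrence of $z$.

A *step* of $R$ is a tuple $(\alpha,j,v,z)$ such that $W_{\alpha,j}=W'zW''$ with $\Psi(W')=v$.

An *$n$-profile* is any list in the format of a profile in which the entries of each vector sum to at most $\kappa n$. It need not come from a system. We define *$n$-steps* in the same way.

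The number of vectors in a profile and their dimensions are bounded by constants. Hence **there are only polynomially many $n$-profiles and $n$-steps**, and they can be listed in polynomial time. By Lemma 2, a system of size at most $n$ has an $n$-profile and only $n$-steps. These can be computed from the system in polynomial time.

**Example 3** Take the empty library and the rule

$$\mathtt f(\mathtt s(x);y)\to\mathtt g(x;\mathtt s(\mathtt f(x;\mathtt g(x;y)))).$$

Consider a mode in which both heads keep their accumulator. Write the generic codes as $q\,f_1\,\xi\,f_2$ and $q\,g_1\,\xi\,g_2$. The body has the pieces $g_1\,\mathtt s\,f_1\,g_1$ and $g_2f_2g_2$. The profile records, for instance, that the first piece contains $g_1$ twice, and that $f_1$ first occurs after one $g_1$ and one $\mathtt s$. ◇

The following procedure **Cut** takes an $n$-profile $P$ and an example $e=(f(\bar s;\bar t),u)$. It reads $\sigma$, $\mathrm{tot}$ and $\mathrm{fst}$ from $P$, and does not know any system. Put $h_0=f(\bar s)$.

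*Phase 1 (lengths).* Visit the heads $h$ of $G(h_0)$, each after all its successors. Form the mode $\alpha(h)$ by giving a variable atom $a$ the shape of $[\![a^h]\!]$, and a head atom $a$ the shape $\sigma_{\alpha(a^h)}$. Give the letters of $Z_{\alpha(h)}$ the following weights:

- $\lambda_h(c)=1$ for $c\in C$;
- $\lambda_h\langle a,k\rangle$ is the length of the $k$-th piece of $[\![a^h]\!]$ if $a$ is a variable;
- $\lambda_h\langle a,k\rangle=\ell(a^h,k)$ if $a$ is a head.

Set $\ell(h,j)=\lambda_h\cdot\mathrm{tot}(\alpha(h),j)$, where the dot is the scalar product.

*Phase 2 (the root).* Take the operation of shape $\sigma_{\alpha(h_0)}$ whose $j$-th piece is a new letter $X_j$. Apply it to $[\![\bar t]\!]$ and concatenate the registers. This gives a word $\omega$ in which each $X_j$ occurs at most once. *Reject* unless $\mathrm{word}(u)$ arises from $\omega$ by replacing each $X_j$ by a word of length $\ell(h_0,j)$. For each $X_j$ occurring in $\omega$, this word is unique. Call it $T(h_0,j)$.

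*Phase 3 (cutting).* Visit the heads $h$, each after all its predecessors. Consider each $j$ for which $T(h,j)$ is defined, and each letter $z=\langle a,k\rangle$ that has a positive count in $\mathrm{tot}(\alpha(h),j)$ and for which $a$ is a head. If $T(a^h,k)$ is still undefined, let it be the factor of $T(h,j)$ of length $\lambda_h(z)$ at offset $\lambda_h\cdot\mathrm{fst}(\alpha(h),j,z)$. *Reject* if there is no such factor.

*Phase 4 (forbidden steps).* Let $T(h,j)$ be defined, and let $z$ have a positive count in $\mathrm{tot}(\alpha(h),j)$. Put

$$\tau_h(z)=\begin{cases}z&\text{if } z\in C,\\ \text{the $k$-th piece of }[\![a^h]\!]&\text{if $z=\langle a,k\rangle$ and $a$ is a variable,}\\ T(a^h,k)&\text{if $z=\langle a,k\rangle$ and $a$ is a head.}\end{cases}$$

Phase 3 ensures that this word is defined, and its length is $\lambda_h(z)$. For all such $h,j,z$, declare the step $(\alpha(h),j,v,z)$ *forbidden* if $\tau_h(z)$ does not occur in $T(h,j)$ at offset $\lambda_h\cdot v$.

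Rejection and forbidden steps depend only on $P$ and $e$. The next theorem says that they capture everything the example requires.

**Theorem 3** *A system $R$ with profile $P$ agrees with $e$ if and only if $\mathbf{Cut}(P,e)$ does not reject and forbids no step of $R$. If $S$ is tractable, then rejection and the forbidden $n$-steps can be computed in time polynomial in $n$ and the size of $e$.*

*Proof:* By Lemma 2 and induction on the call graph, Phase 1 computes the true modes $\alpha(h)$ of $R$, and

$$\ell(h,j)=|U(h,j)|,\qquad\lambda_h(z)=|\varphi_h(z)|.$$

By Lemma 1, $R$ agrees with $e$ exactly when replacing each $X_j$ in $\omega$ by $U(h_0,j)$ gives $\mathrm{word}(u)$.

Suppose that $R$ agrees with $e$. Then Phase 2 does not reject, and $T(h_0,j)=U(h_0,j)$ wherever the former is defined. By Lemma 2, for every step $(\alpha(h),j,v,z)$ of $R$,

$$\varphi_h(z)\text{ occurs in }U(h,j)\text{ at offset }\lambda_h\cdot v.\tag{1}$$

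Apply (1) to first occurrences, in the order in which Phase 3 uses them. This shows that Phase 3 does not reject, and that every word $T(h,j)$ it defines equals $U(h,j)$. Hence $\tau_h(z)=\varphi_h(z)$ wherever $\tau_h(z)$ is defined. By (1) again, no step of $R$ is forbidden.

Conversely, suppose that there is no rejection and that no step of $R$ is forbidden. We prove that $T(h,j)=U(h,j)$ whenever $T(h,j)$ is defined, by induction from the leaves of $G(h_0)$. Write $W_{\alpha(h),j}=z_1\cdots z_t$. For each $\nu$, the tuple

$$(\alpha(h),\,j,\,\Psi(z_1\cdots z_{\nu-1}),\,z_\nu)$$

is a step of $R$. So $\tau_h(z_\nu)$ occurs in $T(h,j)$ at offset $\lambda_h(z_1)+\cdots+\lambda_h(z_{\nu-1})$. These occurrences are adjacent, and their lengths sum to $\ell(h,j)=|T(h,j)|$. Therefore

$$T(h,j)=\tau_h(z_1)\cdots\tau_h(z_t).$$

We have $\tau_h(z_\nu)=\varphi_h(z_\nu)$, by definition for constructors and variable atoms, and by the induction hypothesis for head atoms. Lemma 2 now gives $T(h,j)=U(h,j)$. Taking $h=h_0$ shows that $R$ agrees with $e$.

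For the running time, let $M\ge1$ bound the lengths of the pieces of $[\![a^h]\!]$ for all variable atoms $a$ and all $h$ in $G(h_0)$. It is polynomial in the size of $e$. If $G(h_0)$ has $g$ vertices, then $\ell(h,j)\le M(\kappa n)^g$, so all numbers have polynomially many bits. Every $T(h,j)$ is a factor of $\mathrm{word}(u)$, and there are polynomially many $n$-steps to test. ◇

It remains to find right-hand sides that avoid the forbidden steps in all modes at once.

**Theorem 4** *Given an $n$-profile $P$ and a set $N$ of $n$-steps, one can decide in time polynomial in $n$ whether some system of size at most $n$ has profile $P$ and no step in $N$, and construct one if so.*

*Proof:* The modes of rule $i$ involve only $r_i$. So it suffices to find a smallest suitable body of size at most $n$ for each rule, and then to check the total size. Fix $i$.

For each mode $\alpha$ of rule $i$, we build a deterministic automaton $M_\alpha$ that reads codes. It has a dead state and states $(j,v)$, where $0\le j\le|\sigma_\alpha|$ and $0\le v\le\mathrm{tot}(\alpha,j)$ componentwise. Here $\mathrm{tot}(\alpha,0)=0$. It starts in $(0,0)$ and accepts in $(|\sigma_\alpha|,\mathrm{tot}(\alpha,|\sigma_\alpha|))$. From $(j,v)$ it has the following transitions.

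- On the $(j+1)$-st mark of $\sigma_\alpha$, it moves to $(j+1,0)$, provided that $v=\mathrm{tot}(\alpha,j)$.
- On a letter $z$, it moves to $(j,v+\Psi(z))$, provided that this is a state, that $(\alpha,j,v,z)\notin N$, and that $v=\mathrm{fst}(\alpha,j,z)$ in case $z$ has count zero in $v$.

All other transitions lead to the dead state. The automaton has polynomial size. A body $r$ is suitable exactly when every $M_\alpha$ accepts the code of $[\![r]\!]_\alpha$.

An *item* consists of a set $Y$ of accumulator variables and, for each mode $\alpha$ of rule $i$ and each tuple $\bar q$ of accumulator states, an element of $Q$ and $d$ pairs of states of $M_\alpha$. A body $r$ *fits* the item if $Y$ is the set of accumulator variables in $r$ and, for all $\alpha$ and $\bar q$:

- the entry $\bar q$ of $[\![r]\!]_\alpha$ has the given state in $Q$;
- its $k$-th register takes $M_\alpha$ from the first to the second state of the $k$-th pair, for each $k$.

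An item has a constant number of components, so there are polynomially many items. Call an item *final* if, for each $\alpha$, its pairs join up into an accepting run when linked by the transitions on the given elements of $Q$ and on $\#$, in the order of the code. Then $r$ is suitable exactly when it fits a final item.

Let $b$ be an atom or a symbol of $C\cup L$, of arity $\rho$. Say that an item $I$ *follows from* $I_1,\dots,I_\rho$ *by* $b$ if its set $Y$ is the disjoint union of theirs and the following holds for all $\alpha$ and $\bar q$. Take the operation of $b$, which is the generic one if $b$ is an atom, and select its entry by the elements of $Q$ given in $I_1,\dots,I_\rho$. This entry must have the state given in $I$. Each of its registers must connect the corresponding pair of $I$, when letters are read by $M_\alpha$ and $\xi_{jk}$ is crossed by the $k$-th pair of $I_j$.

If each $r_j$ fits $I_j$ and $I$ follows from these by $b$, then $b(r_1,\dots,r_\rho)$ is a body that fits $I$.

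Conversely, suppose that a body $b(r_1,\dots,r_\rho)$ fits $I$. Fix $\alpha$ and $\bar q$. Since the operation of $b$ is copyless, the runs specified by $I$ cross each register of each $r_j$ at most once. Assign to that register the pair of states at the two ends of the crossing. To a discarded register, assign the pair of dead states. This defines items $I_j$ that the $r_j$ fit, and from which $I$ follows by $b$.

We can therefore compute, for each size $1,\dots,n$ and each item, one body of that size fitting the item, if there is one. Accumulator variables are tested directly. For other bodies, we try all root symbols and all sizes and items of the arguments. Arities are bounded, so this takes polynomial time. Finally, we take a smallest stored body that fits a final item. ◇

## 5 Inferability of Accumulating TRSs from Positive Data

**Theorem 5** *Let $\mathcal S$ be a finite set of tractable schemes. The class of accumulating systems with a scheme in $\mathcal S$ is polynomially inferable from positive data. Each conjecture is a smallest member of the class that agrees with the examples seen. If the schemes are merely well-founded, all of this holds except the time bound (d).*

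*Proof:* The machine uses the following function on a finite set $E$ of examples.

```
function Fit(E);
begin
  for n := 1, 2, ... do
    for each scheme S in the set and each n-profile P for S do
      if Cut(P, e) rejects for no e in E then
      begin
        N := the n-steps forbidden by Cut(P, e) for some e in E;
        if Theorem 4 yields a system R for n, P, N then return R
      end
end;
```

By Theorems 3 and 4, round $n$ succeeds exactly when some member of the class of size at most $n$ agrees with $E$. So **Fit** returns a smallest such system. On examples of $R^*$, it stops by round $n^*=|R^*|$.

The machine calls **Fit** on the first example. After that it keeps its conjecture until an error occurs, and then calls **Fit** on all examples seen. It detects errors by Theorem 3, so it never writes out a possibly huge output of a wrong conjecture. This gives (a), (b) and, for tractable schemes, (d).

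For (c), let a conjecture $R$, found with scheme $S$ and profile $P$, fail on an example $e$. By Theorem 3, one of two cases holds.

- $\mathbf{Cut}(P,e)$ rejects. Charge the error to the pair $(S,P)$.
- $\mathbf{Cut}(P,e)$ forbids a step $\delta$ of $R$. Charge the error to the triple $(S,P,\delta)$.

Every later conjecture agrees with $e$. In the first case, Theorem 3 shows that no later conjecture has scheme $S$ and profile $P$. In the second case, none has scheme $S$, profile $P$ and the step $\delta$. So nothing is charged twice.

All conjectures have size at most $n^*$. Hence only $n^*$-profiles and $n^*$-steps are charged, and there are polynomially many of these. ◇

Theorems 2 and 5 together give our main result.

**Theorem 6** *For every $m\ge1$, the class $\mathcal A_m$ is polynomially inferable from positive data, with no bound on the size of the rules or on the nesting of defined symbols.*

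**Corollary 1** *Let examples be drawn independently from any distribution on $\Phi(R^*)$, where $R^*\in\mathcal A_m$. From $O((|R^*|+\log(1/\gamma))/\varepsilon)$ examples, **Fit** computes in polynomial time a system whose error probability is at most $\varepsilon$, with confidence at least $1-\gamma$.*

*Proof:* This is the usual Occam argument [4]. The output is one of $2^{O(|R^*|)}$ systems of size at most $|R^*|$. A system with error probability above $\varepsilon$ agrees with $k$ independent examples with probability at most $e^{-\varepsilon k}$. Apply the union bound. ◇

**Remark 3** The machine for $\mathcal A_m$ has the finite list of structural schemes built in. It is not told the filter or the scheme of the target. If well-foundedness is replaced by a decidable sufficient condition, such as lexicographic descent, the list can be computed from $m$. The degrees of the polynomials depend on the fixed parameters and are large.

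The last theorem shows that three of our restrictions cannot simply be dropped. Let $C$ contain $\mathtt 0,\mathtt s,\mathtt{nil},\mathtt{cons},\mathtt{true},\mathtt{false}$, and let $\mathtt{if}\in L$.

**Theorem 7** *Consider the following classes.*

1. *Structural systems with arbitrarily many unary defined symbols and rules.*
2. *Systems that satisfy the definition of $\mathcal A_m$, for suitable fixed $D$ and $m$, except that one call has an arbitrary data term as a selected argument.*
3. *One-rule systems $\mathtt f(x)\to r$, where $r$ is built from $x$, constructors, $\mathtt{if}$ and the list destructors $\mathtt{hd}$ and $\mathtt{tl}$.*

*Suppose that a machine satisfies (c) and (d) for one of these classes. Its conjectures may be any descriptions of functions, provided that one can test in polynomial time whether the value at a given input is $\mathtt{true}$. Then Blum integers can be factored in probabilistic polynomial time.*

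*Proof:* With a linear increase in size, any Boolean formula can be written with variables $X_0,X_1,\dots$, the constant $\mathtt{true}$ and the connective

$$\mathrm{nand}(a,b)=\mathtt{if}(a,\mathtt{if}(b,\mathtt{false},\mathtt{true}),\mathtt{true}).$$

Represent an assignment by a list. In each class we give a system of polynomial size in which $\mathtt f$ computes the value of the formula. Missing cases return $\mathtt{true}$.

For class 3, let $r$ be the formula with each $X_i$ replaced by $\mathtt{hd}(\mathtt{tl}^i(x))$.

For class 1, replace $X_i$ by $\mathtt g_i(x)$ instead, with the rules $\mathtt g_0(\mathtt{cons}(b,z))\to b$ and $\mathtt g_{i+1}(\mathtt{cons}(b,z))\to\mathtt g_i(z)$.

For class 2, encode the formula as a data term $t$, writing $\mathtt{cons}$ for nand and $\mathtt s^i(\mathtt 0)$ for $X_i$. Take the rules

$$\begin{aligned}
\mathtt f(x)&\to\mathtt{ev}(t,x)\\
\mathtt{ev}(\mathtt{cons}(a,b),x)&\to\mathrm{nand}(\mathtt{ev}(a,x),\mathtt{ev}(b,x))\\
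\mathtt{ev}(\mathtt s(a),\mathtt{cons}(b,z))&\to\mathtt{ev}(a,z)\\
\mathtt{ev}(\mathtt 0,\mathtt{cons}(b,z))&\to b.
\end{aligned}$$

Present the labelled assignments to the machine as examples of $\mathtt f$. Predict "true" exactly when the current conjecture has the value $\mathtt{true}$. After the first trial, every wrong prediction is an error of the machine. So Theorem 1 applies. ◇

## 6 Discussion

We have shown that structurally recursive programs with a fixed number of rules can be learned efficiently from arbitrary positive examples, however large and deeply nested the rules are, as long as accumulators are not duplicated. Unlike [11, 12], we treat only deterministic systems and ground examples. The class relates to earlier ones as follows.

1. **Simple flat systems.** In a complete, terminating simple flat system with at most $m$ rules, the left-hand sides are bounded as in the proof of Theorem 2, and they bound the arguments of calls. With all arguments selected, these systems are covered by finitely many well-founded schemes. Theorem 5 therefore gives a polynomial error bound for all of them, and polynomial time for the structural ones.

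2. **Linear-bounded systems.** In [12], doubling and reverse separate the two earlier classes, and multiplication as defined there belongs to neither. All three lie in one class $\mathcal A_m$. On the other hand, the systems of class 3 built in Theorem 7, together with the rules for $\mathtt{if}$, $\mathtt{hd}$ and $\mathtt{tl}$, have a fixed number of rules and are linear-bounded. To check this, let the filter select the last two arguments of $\mathtt{if}$ and the only argument of the other symbols. Then each $\mathtt{if}$-call in $r$ has parametric size zero, and each other call has size at most that of $x$. So, unless factoring Blum integers is easy, no efficient learner with efficiently testable conjectures covers the whole class of [12] once its size bound is removed.

3. **Transducers.** For fixed alphabets and state sets, a class $\mathcal A_m$ covers all total deterministic macro tree transducers [6] that do not copy their parameters. Writing strings as unary terms built on an accumulator, it also covers total deterministic top-down tree-to-string transducers with unrestricted copying. The algorithms of [14, 16] allow the number of rules to grow, but they need favourable samples and handle much narrower rules.

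**Open problem:** Does Theorem 6 remain true when accumulators may be duplicated? A positive answer would cover all total deterministic macro tree transducers over a fixed signature. Our proof does not extend directly, because the number of pieces of a call then grows with its input, and a profile no longer consists of a constant number of integers.
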